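\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,graphicx}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exploiting Hidden Opponents in Markov Games:\\ Log-Rank in Place of Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in a Markov game should be able to exploit a simple opponent without being shown her strategy. When only actions are observed, however, competing with the best policy in hindsight can take exponentially many episodes. The known guarantee for latent MDPs has the \emph{number} of opponent policies in its exponent, so it says nothing about an opponent who keeps retuning a few real parameters.

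We show that this number can be replaced by the \emph{rank of the opponent's matrix of log-probabilities}. For every fixed rank $D$, polynomially many episodes suffice to compete with all history-dependent policies. The transitions are arbitrary and unknown, the opponent's class of Markov policies is unknown and may be infinite, and she chooses from it adaptively. The numbers of states and actions enter with exponent $O(D)$, which is optimal. Against an opponent who plays arbitrary mixed strategies on an unknown abstraction of fixed size, the regret is $\widetilde O(K^{6/7})$ with a polynomial prefactor. The results are statistical: the algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

An agent that meets the same opponent many times should profit from her mistakes, and not merely secure the value of the game. Liu, Wang and Jin \cite{LWJ} formalized this goal for Markov games as low regret against the best fixed policy in hindsight. They obtained $\sqrt K$ regret over $K$ episodes when the opponent discloses her policy after each episode and one of the two policy classes is small. In the \emph{standard setting}, where only her actions are seen, they proved that exponentially many episodes can be necessary. This happens already when she draws from $H$ Markov policies, where $H$ is the horizon.

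Kwon et al.\ \cite{Kwon24} later showed that latent MDPs with $L$ contexts are learnable with a sample complexity whose exponent is proportional to $L$. This covers an opponent who draws independently from $L$ unknown Markov policies. But counting policies is a poor way to measure simplicity. Consider a card-playing program that sorts the states into ten buckets, keeps one betting probability per bucket, and retunes the ten numbers after each game. It has a continuum of policies, and the learner does not know the buckets. An accurate discretization has more than $H$ policies, so the available bounds are exponential in $H$. We therefore ask:
\begin{center}
\textbf{What structure makes an infinite, unknown class of opponent policies\\ exploitable from actions alone?}
\end{center}

We show that low \emph{log-rank} suffices. This is the rank of the matrix with one row for each policy $\nu$, one column for each step, state and action $(h,s,b)$, and entries $\log\nu_h(b|s)$. It is at most the number of policies. It can be logarithmic in that number, and it can be constant for an infinite class. Below, $S$ is the number of states, and $A$ and $B$ are the numbers of actions of the learner and the opponent.

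\paragraph{Log-linear opponents.} Suppose the log-probabilities are linear in $D$ unknown, bounded integer features. For fixed $D$, we obtain regret $\mathrm{poly}(S,A,B,H)\cdot\widetilde O(K^{6/7})$ against all history-dependent policies (Theorem~\ref{thm:main}). This includes the card player above. We assume no separation between policies, no reachability or mixing, and no distribution on the opponent's choices.

\paragraph{Low log-rank.} For any class of log-rank $D$, average regret $O(\epsilon H)$ is reached after $(SAB)^{O(D)}(DH/\epsilon)^{O(D^2)}$ episodes, up to logarithmic terms (Theorem~\ref{thm:rank}). Approximate rank is enough. This gives a quasi-polynomial bound for softmax opponents with unknown features and a fixed number of bounded parameters.

\paragraph{Limits.} The construction of \cite{Kwon21} shows that the exponent $O(D)$ on $SAB$ cannot be improved. It also shows that a parameter count cannot replace the log-rank: two-parameter softmax opponents are exponentially hard when the parameters may be large (Proposition~\ref{prop:lower}).

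Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\columnwidth}{!}{
\begin{tabular}{|l|c|c|}
\hline
\textbf{Unknown opponent class} & \textbf{Episodes sufficient} & \textbf{Episodes necessary}\\ \hline\hline
$g$ buckets, arbitrary mixed actions & $(SAB)^{O(gB)}(2H)^{O(g^2B^2)}\epsilon^{-7}$ & $A^{\Omega(g)}$\\ \hline
Log-rank $D$ & $(SAB)^{O(D)}(2DH/\epsilon)^{O(D^2)}$ & $(SAB)^{\Omega(D)}$\\ \hline
Softmax, $d\ge2$ parameters in $[-\rho,\rho]$ & $\exp\big(O_d((\rho\log(2\rho SABH/\epsilon))^{2d+1})\big)$ & $\exp(\Omega(\rho^{1/4}))$\\ \hline
\end{tabular}}
\caption{Episodes needed for regret $O(\epsilon HK)$ in the standard setting, at constant confidence. The first two upper bounds omit logarithmic terms. The lower bounds hold on instances with $\epsilon=\Theta(H^{-2})$.\label{tab}}
\end{table}

\section{Related Work}

\paragraph{Markov games with adversarial opponents.} Exponential lower bounds for regret against the best fixed policy appear in \cite{Tian,LWJ}. Polynomial bounds against arbitrary opponents use weaker benchmarks, such as the Nash value \cite{Tian} or the empirical Nash value \cite{ENR1,ENR2}. Like the second algorithm of \cite{LWJ}, ours runs exponential weights over a finite class containing approximate best responses. Its feedback, however, must be reconstructed from actions.

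\paragraph{Latent MDPs.} Kwon et al.\ proved a lower bound exponential in the number of contexts \cite{Kwon21}, an upper bound for shared transitions \cite{Kwon22}, and an upper bound for general transitions \cite{Kwon24}. Chen et al.\ \cite{Chen} treat separated contexts. The closest work is \cite{Kwon24}, from which we take the idea of exploring with segments of earlier policies. Their number of segments grows with the number of contexts, while ours grows with the log-rank. We do not claim to improve their bound for an unstructured finite class.

\paragraph{Adversarial MDPs.} With unrestricted changes of dynamics, the minimax regret against history-dependent policies is exponential in $H$ \cite{Wang}. If only some steps can change, the known bounds are exponential in the number of such steps \cite{SLM}. Our opponent may affect every step. General theories reduce adversarial learning to the decision-estimation coefficient of a class of mixtures \cite{Foster,LWZ}, but do not bound that coefficient for the classes studied here.

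\paragraph{Low logit rank.} Golowich, Liu and Shetty \cite{GLS} learn sequence models whose logits, indexed by histories and futures, have low rank. They use logit queries. Our matrix is indexed by hidden policies, and we only observe sampled play.

\paragraph{Borrowed tools.} We use minimum-distance tests \cite{DL}, the explore-or-exploit principle \cite{KS}, and the simulation of full information by blocks \cite{AK}. Our key lemma was suggested by the cut-and-paste property in communication complexity \cite{BJKS}. Its first step is the pigeonhole argument of Siegel's lemma.

\section{Preliminaries}

We consider an episodic Markov game with $S$ states, horizon $H$ and a fixed initial state. At step $h$ in state $s$, the learner picks one of $A$ actions $a$, and the opponent simultaneously picks one of $B$ actions $b$. Both actions are observed. The learner receives $r_h(s,a,b)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot|s,a,b)$. As in \cite{LWJ}, the rewards are known and the transitions are not. The opponent's payoff plays no role.

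\paragraph{Policies.} A \emph{Markov} policy depends on the current step and state. A \emph{general} policy may depend on the whole history of the episode. We write $V^{\mu\times\nu}$ for the learner's expected total reward when the players use $\mu$ and $\nu$.

\paragraph{Learning objective.} In episode $k$, the learner picks a general policy $\mu^k$. The opponent simultaneously picks $\nu^k$ from a fixed class $\Psi$ of Markov policies, and may use everything that happened in earlier episodes. Neither $\Psi$ nor $\nu^k$ is revealed. The regret is
\[
\Reg(K)=\max_{\mu\text{ general}}\ \sum_{k=1}^K\big(V^{\mu\times\nu^k}-V^{\mu^k\times\nu^k}\big).
\]
Throughout, $\epsilon,\delta\in(0,1)$ and $\iota=\log(3SABHK/\delta)$.

\paragraph{Opponent classes.} We use two related notions of simplicity.

\begin{definition}[Log-linear class]\label{def:ll}
Let $D,Q$ be positive integers and $\zeta\ge0$. The class $\Psi$ is \emph{$(D,Q,\zeta)$-log-linear} if there are features $\phi_h(s,b)\in\{-Q,\dots,Q\}^D$, numbers $c_h(s,b)\ge0$ and vectors $\theta_\nu\in\R^D$ such that
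\[
e^{-\zeta}\nu_h(b|s)\le c_h(s,b)\,e^{\ip{\phi_h(s,b)}{\theta_\nu}}\le e^{\zeta}\nu_h(b|s)\qquad\text{for all }\nu\in\Psi\text{ and all }h,s,b.
\]
\end{definition}

To accommodate zero probabilities, let $\nu^\gamma_h(b|s)=(1-\gamma)\nu_h(b|s)+\gamma/B$.

\begin{definition}[Log-rank]
The class $\Psi$ has \emph{$\zeta$-log-rank at most $D$} if, for every $\gamma\in(0,1)$, the matrix $[\log\nu_h^\gamma(b|s)]_{\nu,(h,s,b)}$ is entrywise within $\zeta$ of a matrix of rank at most $D$. When $\zeta=0$ we say \emph{log-rank}.
\end{definition}

The learner is given $D$, and $Q$ where it applies. It is not given $\phi$, $c$ or any $\theta_\nu$.

\section{Results for the Standard Setting}\label{sec:upper}

\subsection{Log-linear opponents}

An \emph{edge} is a tuple $e=(h,s,a,b,s')$, and a \emph{path} is a sequence of consecutive edges. A \emph{history} is a path that starts at step $1$ in the initial state. For a policy $\mu$ and a history $\tau$, let $\mu(\tau)$ be the product of the probabilities that $\mu$ gives to the learner's actions along $\tau$.

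A \emph{feature map} $\phi$ sends edges to $\{-Q,\dots,Q\}^D$. It gives each path $p$ the statistic $x_\phi(p)=\sum_{e\in p}\phi(e)$. This lies in $\cX=\{-HQ,\dots,HQ\}^D$, a set of size $N=(2HQ+1)^D$.

\paragraph{Algorithm.} Algorithm~\ref{alg}, \textsf{Spliced Hedge}, plays $T$ blocks of $m$ episodes. These numbers and the tolerances $\kappa$ and $\xi$ are set in Appendix~\ref{app:par}. The algorithm has four ingredients.

\begin{itemize}
\item \textbf{Models.} A model $M$ consists of a feature map $\phi$, edge weights $c(e)\ge0$, vectors $\theta_1,\dots,\theta_N\in\R^D$ and a probability vector $w\in\R^N$. Its components $P_i(e)=c(e)\exp\ip{\phi(e)}{\theta_i}$ must satisfy $\sum_{b,s'}P_i(h,s,a,b,s')\le e^{\kappa/H}$ for all $h,s,a$. Extend $c$ and $P_i$ to paths by multiplication, and put
\begin{equation}\label{eq:model}
M(\tau)=\sum_i w_iP_i(\tau)=c(\tau)Z(x_\phi(\tau)),\qquad Z(x)=\sum_iw_ie^{\ip{x}{\theta_i}}.
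\end{equation}
The value of $\mu$ is $V^\mu(M)=\sum_\tau\mu(\tau)M(\tau)r(\tau)$. The sum is over nonempty histories of all lengths, and $r(\tau)$ is the reward on the last edge. The algorithm uses a finite net $\cM$ of models.

\item \textbf{Register policies.} The class $\Phi$ consists of the deterministic policies whose action is a function of $(h,s,x_\phi(\tau))$ for some feature map $\phi$. Such a policy keeps $x_\phi(\tau)$ in a register. It has $N$ \emph{continuations}, one for each $x\in\cX$. A continuation can be started at any step and state. It sets the register to $x$ and then follows the policy's rule, using a fixed action if the register leaves $\cX$.

\item \textbf{Spliced tests.} The learner keeps a library $\cL$ of continuations. Let $\cT$ be the family of nonempty sets $\bt=\{t_1<\dots<t_r\}\subseteq[H]$ with $r\le6D$, and put $t_0=0$. A test draws $\bt$ uniformly from $\cT$. On each piece $(t_{l-1},t_l]$ it runs an independent uniform member of $\cL$. It records $(\bt,\tau)$, where $\tau$ is the history of length $t_r$, and finishes the episode arbitrarily.

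Let $\sigma(p)$ be the fraction of members of $\cL$ that, started at the beginning of $p$, take the learner's actions along $p$. If $p_1,\dots,p_r$ are the pieces of $\tau$, put $q(\bt,\tau)=|\cT|^{-1}\prod_l\sigma(p_l)$. For a set $E$ of records, put $M[E]=\sum_{(\bt,\tau)\in E}q(\bt,\tau)M(\tau)$.

\item \textbf{Confidence set.} Let $F(E)$ be the number of records of the current block that lie in $E$, divided by $\epsilon m$. The set $\cC$ consists of the $M\in\cM$ with
\begin{equation}\label{eq:conf}
M[E]\le e^\kappa(F(E)+2\xi)\quad\text{and}\quad F(E)\le e^\kappa(M[E]+2\xi)
\end{equation}
for all the sets $E=E_{M',M''}=\{(\bt,\tau):M'(\tau)>e^{2\kappa}M''(\tau)\}$, where $M',M''\in\cM$.
\end{itemize}

\begin{algorithm}[h]
\caption{\textsf{Spliced Hedge}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} $\mathbf p$ uniform on $\Phi$, and $\cL$ containing one arbitrary continuation
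\FOR{each of the $T$ blocks}
\FOR{each of the $m$ episodes in the block}
\STATE with probability $\epsilon$ run a spliced test; otherwise play $\mu\sim\mathbf p$
\ENDFOR
\STATE compute $\cC$ from the records of this block
\IF{$V^\mu(M)-V^\mu(M')>60\epsilon H$ for some $\mu\in\Phi$ and $M,M'\in\cC$}
\STATE add the $N$ continuations of one such $\mu$ to $\cL$
\ELSIF{$\cC\neq\emptyset$}
\STATE pick $\widehat M\in\cC$ and update $\mathbf p$ by exponential weights with gains $V^\mu(\widehat M)$
\ENDIF
\ENDFOR
\STATE play arbitrarily in the remaining episodes
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Suppose $\Psi$ is $(D,Q,\zeta)$-log-linear,
\[
\zeta\le\frac{\epsilon^2}{CD^3H^4\sqrt Q},\qquad\text{and}\qquad K\ge(SAB\iota)^{CD}(2HQ)^{CD^2}\epsilon^{-7}.
\]
Then Algorithm~\ref{alg} satisfies $\Reg(K)\le130\,\epsilon HK$ with probability at least $1-\delta$. In particular, if $\zeta=0$, a suitable choice of $\epsilon$ gives
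\[
\Reg(K)\le(SAB\iota)^{O(D)}(2HQ)^{O(D^2)}K^{6/7}.
\]
\end{theorem}

The bound involves neither $|\Psi|$ nor the size of the vectors $\theta_\nu$, and the power of $K$ does not depend on $D$. The proof allows features on whole edges. It therefore also covers adversarial or latent MDPs whose transition kernels form an unknown log-linear family.

Say that $\Psi$ \emph{uses $g$ buckets} if there is a map $\chi$ from pairs $(h,s)$ to $[g]$ such that, for every $\nu\in\Psi$, the distribution $\nu_h(\cdot|s)$ depends only on $\chi(h,s)$.

\begin{corollary}\label{cor:bucket}
If $\Psi$ uses $g$ buckets and $\chi$ is unknown, the learner can guarantee, with probability at least $1-2\delta$,
\[
\Reg(K)\le(SAB\iota)^{O(gB)}(2H)^{O(g^2B^2)}K^{6/7}.
\]
\end{corollary}

\paragraph{Why $6D$ pieces suffice.} The danger is a combination lock: a wrong model that agrees with the truth until many special choices are made together. The next lemma rules this out. Put $\Gamma=\lceil\sqrt{12DHQ}\rceil$ and $G=42D\sqrt\Gamma$.

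\begin{lemma}[Merging]\label{lem:merge}
Let $f_\emptyset\in\R_{\ge0}^N$ and $\theta_1,\dots,\theta_N\in\R^D$. For $j\in[3D]$, let $\alpha_j\in\R$ and $y_j\in\mathbb Z^D$ with $\|y_j\|_\infty\le2HQ$. For $J\subseteq[3D]$, define
\[
f_J(i)=f_\emptyset(i)\exp\sum_{j\in J}\big(\ip{y_j}{\theta_i}+\alpha_j\big).
\]
Suppose $e^{-\lambda}\le\|f_J\|_1\le e^\lambda$ for all $J$, where $\lambda\le1/2$. Then $\|f_I-f_\emptyset\|_1\le G\sqrt\lambda$ for some nonempty $I$.
\end{lemma}

Here $f_\emptyset$ is a model's unnormalized posterior after some history, and $f_J$ is its posterior after a set $J$ of disjoint edits to that history. If no set of edits changes the \emph{likelihood}, then some nonempty set leaves the whole \emph{posterior} nearly unchanged. The likelihood can be tested, and the posterior determines every later prediction.

In the proof, an edit replaces two adjacent pieces by one reference path with the same true statistic. Repeated edits reduce a typical history to a splice of fewer than $6D$ reference paths. The tests control these splices, and the errors of successive edits only add up.

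\subsection{Opponents of low log-rank}

Real features can be rounded to integer ones. Accuracy $\zeta$ requires $Q$ proportional to $1/\zeta$. This is affordable because Theorem~\ref{thm:main} only needs $\zeta\sqrt Q$ to be small.

\begin{theorem}\label{thm:rank}
There is an absolute constant $C$ for which the following holds. Suppose $\Psi$ has $\zeta$-log-rank at most $D$, where $\zeta=\epsilon^4/(CD^7H^8\iota)$, and suppose $K\ge(SAB)^{CD}(2DH\iota/\epsilon)^{CD^2}$. Then the learner can guarantee $\Reg(K)\le132\,\epsilon HK$ with probability at least $1-2\delta$. In particular, for log-rank at most $D$,
\[
\Reg(K)=O\Big(DH^2\iota\,(SAB)^{1/D}K^{1-1/(CD^2)}\Big).
\]
\end{theorem}

The gain over counting can be exponential even for finite classes. Suppose the states are split into $g$ unknown regions, and in each episode the opponent chooses one of $L$ unknown sub-policies for each region. She has up to $L^g$ policies. Each column of the matrix depends on only one of her $g$ choices, so the log-rank is at most $gL$.

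Approximate rank covers softmax, or quantal-response, opponents. Call $\Psi$ a \emph{$(d,\rho)$-softmax class}, for $\rho\ge1$, if its policies have the form
\[
\nu_h(b|s)\propto c_h(s,b)\,e^{\ip{\psi_h(s,b)}{\theta}},\qquad\theta\in[-\rho,\rho]^d,
\]
for fixed unknown $c_h(s,b)\ge0$ and $\psi_h(s,b)\in\R^d$ with $\|\psi_h(s,b)\|_1\le1$.

\begin{corollary}\label{cor:soft}
Against a $(d,\rho)$-softmax class, the learner can guarantee $\Reg(K)\le132\,\epsilon HK$ with probability at least $1-2\delta$ whenever
\[
\log K\ge C_d\big(\rho\log(2\rho SABH/(\epsilon\delta))\big)^{2d+1},
\]
where $C_d$ depends only on $d$.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:upper}.

\section{Statistical Hardness}\label{sec:lower}

The next statement is a version of the deterministic lock of Kwon et al.\ \cite{Kwon21}, simulated by a game as in \cite{LWJ}. We claim no novelty for the construction, and use it to calibrate the upper bounds.

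\begin{proposition}\label{prop:lower}
For every $n\ge1$ and $A\ge2$, there is a known game with $S=A+2$, $B=2$ and $H=2n+1$ with the following property. For every learner and every $K\le A^n/2$, some opponent drawing her policies i.i.d.\ forces $\E[\Reg(K)]\ge K/(4(n+1))$. Her class can be taken to satisfy either of the following:
\begin{enumerate}
\item[(a)] it has log-rank at most $n+1$ and uses $2n+2$ buckets;
\item[(b)] it is a $(2,\rho)$-softmax class with $\rho=O(n^4\log A)$.
\end{enumerate}
\end{proposition}

Fixing $n$ and letting $A$ grow, part (a) shows that the exponent of $SAB$ in Theorem~\ref{thm:rank} is optimal up to a constant factor. Part (b), with $A=2$, shows that Corollary~\ref{cor:soft} must be exponential in a power of $\rho$. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

An opponent need not reveal her policies, or have few of them, to be exploitable. For Markov opponents it is enough that the log-probabilities have low rank, and this rank determines the worst-case exponent on the size of the game.

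Three questions remain open. We do not know whether the rate $K^{6/7}$ can be improved to $\sqrt K$. We do not know whether the exponent $D^2$ on $H/\epsilon$ can be made linear in $D$. Finally, our algorithm enumerates models and policies, and we do not know whether fixed log-rank permits polynomial running time.

\begin{thebibliography}{99}
\small
\bibitem{AK} B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Chen} F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.
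\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{Foster} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063.
\bibitem{Freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{GLS} N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.
\bibitem{KS} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
\bibitem{Kwon21} J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.
\bibitem{Kwon22} J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.
\bibitem{Kwon24} J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
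\bibitem{LWZ} H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974.
\bibitem{ENR1} J. Liu, H. Luo, Z. Zhang and L. Ratliff. Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
\bibitem{ENR2} J. Liu, H. Luo, L. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
\bibitem{LWJ} Q. Liu, Y. Wang and C. Jin. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. arXiv:2203.06803.
\bibitem{SLM} O. Schlisselberg, T. Lancewicki and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
\bibitem{Tian} Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
\bibitem{Wang} Y. Wang, K. Ji, M. Shi and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
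\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:merge}}

As $z$ ranges over $\{0,\dots,\Gamma\}^{3D}$, the sum $\sum_jz_jy_j$ takes at most $(12DHQ\Gamma+1)^D<(\Gamma+1)^{3D}$ values. Subtracting two vectors with the same sum gives integers $n_j$, not all zero, with $|n_j|\le\Gamma$ and $\sum_jn_jy_j=0$. After negating them if necessary, $\sum_jn_j\alpha_j\ge0$.

Let $J=\{j:n_j<0\}$, and let $\E$ denote expectation over $i\sim f_J/\|f_J\|_1$. For $n_j\ne0$, put $u_j(i)=\mathrm{sign}(n_j)(\ip{y_j}{\theta_i}+\alpha_j)$. Then
\[
\sum_j|n_j|u_j=\sum_jn_j\alpha_j\ge0,\qquad
\E e^{u_j}=\frac{\|f_{J\triangle\{j\}}\|_1}{\|f_J\|_1}\le e^{2\lambda}\le1+4\lambda.
\]
The function $\varphi(u)=e^u-1-u$ is nonnegative, so
\[
\sum_{j:n_j\ne0}\E\varphi(u_j)\le\sum_{j:n_j\neq0}|n_j|\,\E\varphi(u_j)\le12D\Gamma\lambda.
\]

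If $J\neq\emptyset$, take $I=J$. Otherwise take $I=\{j\}$ for any $j$ with $n_j\ne0$. In both cases $\{J,J\triangle I\}=\{\emptyset,I\}$ and $f_{J\triangle I}=f_J\exp\sum_{j\in I}u_j$.

We have $(1-e^u)_+^2\le2\varphi(u)$, because $-z-\log(1-z)\ge z^2/2$ on $[0,1)$. By Cauchy--Schwarz,
\[
\E\Big(1-\prod_{j\in I}e^{u_j}\Big)_+\le\sum_{j\in I}\E(1-e^{u_j})_+\le\sqrt{3D\cdot24D\Gamma\lambda}=D\sqrt{72\Gamma\lambda}.
\]
Nonnegative vectors satisfy $\|f-f'\|_1=2\|(f-f')_+\|_1+\|f'\|_1-\|f\|_1$. Apply this with $f=f_J$ and $f'=f_{J\triangle I}$ to get
\[
\|f_I-f_\emptyset\|_1\le e^\lambda\big(2D\sqrt{72\Gamma\lambda}+4\lambda\big)\le42D\sqrt{\Gamma\lambda}.\tag*{\qedsymbol}
\]

\subsection{Parameters and the confidence set}\label{app:par}

Set
\begin{gather*}
\eta=\frac{\epsilon}{GH},\qquad\kappa=\eta^2,\qquad Y=2H^2S^2ABN,\qquad\beta=\frac\epsilon Y,\qquad U=\lceil Y\log_2(2/\beta)\rceil,\\
\xi=\frac{\eta^2}{20\,(2H(1+NU))^{6D}},\qquad\omega=\frac{\xi}{2(N+HSB)}.
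\end{gather*}
Since $G\ge84$, we have $\xi\le\kappa\le\epsilon/7000$, and so $e^{2\kappa}\le2$. For large $C$, the hypothesis of Theorem~\ref{thm:main} gives $\zeta\le\kappa/H$.

\paragraph{The net.} The numbers $w_i$ and $P_i(e)$ of a model lie in $[0,2]$. Put two models in the same cell if they have the same feature map and these numbers fall in the same intervals of a grid of width $\omega$. Let $\cM$ contain one model from each nonempty cell. For $M,M'$ in the same cell, replace the weights $w$ and then one step at a time. This gives
\begin{equation}\label{eq:net}
\sum_{|\tau|=t}\mu(\tau)|M(\tau)-M'(\tau)|\le e^\kappa(N+HSB)\omega\le\xi\qquad\text{for all }\mu\text{ and }t.
\end{equation}
With $n_e=HS^2AB$ edges,
\begin{align*}
\log|\cM|&\le n_eD\log(2Q+1)+N(n_e+1)\log(1+2/\omega),\\
\log|\Phi|&\le n_eD\log(2Q+1)+HSN\log A.
\end{align*}
Set
\[
\Lambda=\log(8K|\cM||\Phi|/\delta),\qquad m=\lceil6\Lambda/(\epsilon\xi^2)\rceil,\qquad T=\lfloor K/m\rfloor.
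\]
The exponential-weights update multiplies $\mathbf p(\mu)$ by $\exp\big(\sqrt{2\Lambda/T}\,V^\mu(\widehat M)/H\big)$ and normalizes.

Let $X=SAB\iota(2HQ)^D$. Since $K\ge1/\epsilon$, we have $\log(1/\epsilon)\le\iota$. Thus $N$, $U$, $GH$ and $\Lambda$ are at most $X^{O(1)}$, and $\xi\ge\epsilon^2X^{-O(D)}$. Hence $m\le X^{O(D)}\epsilon^{-5}$, and the assumption on $K$ gives
\begin{equation}\label{eq:T}
T\ge(U+\Lambda)/\epsilon^2.
\end{equation}

\paragraph{The true model of a block.} For $e=(h,s,a,b,s')$, use Definition~\ref{def:ll} to define
\[
\phi^\star(e)=\phi_h(s,b),\qquad c^\star(e)=\mathbb P_h(s'|s,a,b)\,c_h(s,b),\qquad P_\nu(e)=c^\star(e)\exp\ip{\phi^\star(e)}{\theta_\nu}.
\]
These are the same in all blocks. Write $x^\star=x_{\phi^\star}$.

For a block, let $\overline M(\tau)$ be the average over its episodes $k$ of $\prod_{e\in\tau}\nu^k_h(b|s)\mathbb P_h(s'|s,a,b)$. Then $V^\mu(\overline M)$ is the block average of $V^{\mu\times\nu^k}$. Let $M^\star(\tau)$ be the block average of $P_{\nu^k}(\tau)$. Since $H\zeta\le\kappa$,
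\begin{equation}\label{eq:mult}
e^{-\kappa}\overline M\le M^\star\le e^\kappa\overline M.
\end{equation}
The vectors $(e^{\ip x\theta})_{x\in\cX}$ lie in an affine space of dimension $N-1$, because the coordinate $x=0$ equals $1$. By Carath\'eodory's theorem, $M^\star$ is therefore a model whose $N$ components are among the $P_{\nu^k}$. Let $M^\circ\in\cM$ be the representative of its cell. For a model $M$, define
\[
\Delta_M=(M-e^{2\kappa}M^\star)_++(M^\star-e^{2\kappa}M)_+ .
\]

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, in every block $M^\circ\in\cC$, and every $M\in\cC$ satisfies
\begin{equation}\label{eq:pass}
\sum_{(\bt,\tau)}q(\bt,\tau)\Delta_M(\tau)\le20\xi.
\end{equation}
\end{lemma}

\begin{proof}
Fix a block and one of the $|\cM|^2$ sets $E$. The library is fixed during the block. Condition on the past and on $\nu^k$, and center the indicator that episode $k$ produces a record in $E$. The resulting martingale differences are bounded by $1$ and have conditional variance at most $\epsilon$. They sum to $\epsilon m(F(E)-\overline M[E])$.

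Freedman's inequality \cite{Freedman} says that such a sum, with total conditional variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2z/3))$. Thus $|F(E)-\overline M[E]|>\xi$ has probability at most $2e^{-\epsilon m\xi^2/3}\le2e^{-2\Lambda}$. A union bound over sets and blocks gives failure probability at most $\delta/2$.

Assume there is no failure. A test is a mixture of policies, so \eqref{eq:net} gives $\sum q|M^\circ-M^\star|\le\xi$. Together with \eqref{eq:mult}, this shows that $M^\circ$ satisfies \eqref{eq:conf}.

For $M,M'\in\cC$, applying \eqref{eq:conf} to $E=E_{M,M'}$ gives
\[
\sum q\,(M-e^{2\kappa}M')_+=M[E]-e^{2\kappa}M'[E]\le2\xi(e^\kappa+e^{2\kappa})\le8\xi.
\]
Add these bounds for the pairs $(M,M^\circ)$ and $(M^\circ,M)$. Replacing $M^\circ$ by $M^\star$ changes the sum by at most $3\xi$.
\end{proof}

\subsection{From spliced tests to whole policies}

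The following notions depend on the true features and are used only in the analysis.

The \emph{type} of a single edge is the edge itself. The type of a longer path $p$ consists of its first and last steps, its first and last states, and $x^\star(p)$. We identify a type with its set of paths. There are at most $Y$ types.

For a continuation $\pi$, let $\pi(p)\in\{0,1\}$ indicate that $\pi$, started at the beginning of $p$, takes the learner's actions along $p$. For a type $y$, put
\[
R_\pi(y)=\sup_{\nu\in\Psi}\sum_{p\in y}\pi(p)P_\nu(p)\in[0,2],\qquad R_\cL(y)=\max_{\pi\in\cL}R_\pi(y).
\]
Call $y$ \emph{live} if $R_\cL(y)\ge\beta$. Call $\mu\in\Phi$ \emph{covered} if
\[
R_\pi(y)\le2\max\{R_\cL(y),\beta\}\qquad\text{for every type $y$ and every continuation $\pi$ of $\mu$}.
\]

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose $|\cL|\le1+NU$, the policy $\mu\in\Phi$ is covered, and the model $M$ satisfies \eqref{eq:pass}. Then for every $t\le H$,
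\[
\sum_{|\tau|=t}\mu(\tau)|M(\tau)-M^\star(\tau)|\le30\epsilon.
\]
Consequently $|V^\mu(M)-V^\mu(M^\star)|\le30\epsilon H$.
\end{lemma}

\begin{proof}
The \emph{mass} of a set of histories of a given length is the sum of $\mu(\tau)M^\star(\tau)$ over the set. We repeatedly use the following consequence of the definition of a model. Under any policy and any component, the extensions of a history by a given number of steps have total weight at most $e^\kappa\le2$ times its own weight.

\medskip\noindent\textbf{Step 1: live histories.}
Call a history live if all its nonempty subpaths have live types. A live history has $c^\star(\tau)>0$, and hence $M^\star(\tau)>0$.

After any history, $\mu$ acts as one of its continuations $\pi$. If $y$ is not live, then $R_\pi(y)\le2\beta$. So the histories of length $t$ with a subpath in $y$ have mass at most $e^\kappa\cdot2\beta\le4\beta$. The non-live histories of length $t$ thus have mass at most $4Y\beta=4\epsilon$.

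Put $z_\pi(y)=\sum_{p\in y}\pi(p)c^\star(p)$ and $z(y)=\sum_{p\in y}\sigma(p)c^\star(p)$. All paths in $y$ have the same statistic $x^\star$. For live $y$, therefore, $R_\pi(y)$ equals $z_\pi(y)$ times a finite positive number independent of $\pi$. It follows that $z(y)>0$ and
\begin{equation}\label{eq:cover}
z_\pi(y)\le2|\cL|\,z(y)\qquad\text{for live $y$ and all continuations $\pi$ of $\mu$}.
\end{equation}

\medskip\noindent\textbf{Step 2: a dictionary of reference paths.}
Independently for each live type $y$, draw a path $W(y)\in y$ with $\Pr[W(y)=p]=\sigma(p)c^\star(p)/z(y)$.

Let $\tau$ be live, and let $\bt\in\cT$ have $\max\bt=|\tau|$. Let $y_1,\dots,y_r$ be the types of the pieces into which $\bt$ cuts $\tau$. The \emph{splice} $W_\bt(\tau)=W(y_1)\cdots W(y_r)$ is a history. It has positive $c^\star$ and the same statistic $x^\star$ as $\tau$. Define
\[
\ell(\tau)=\sum_{\bt\in\cT:\ \max\bt=|\tau|}\frac{\Delta_M(W_\bt(\tau))}{M^\star(W_\bt(\tau))}.
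\]
We claim that some dictionary satisfies
\begin{equation}\label{eq:dict}
\sum_{t=1}^H\ \sum_{\tau\text{ live},\,|\tau|=t}\mu(\tau)M^\star(\tau)\ell(\tau)\le\eta^2.
\end{equation}

Fix $\bt$ and a sequence $y_1,\dots,y_r$ arising from a live history. By \eqref{eq:model}, every history with these piece types has $M^\star(\tau)=Zc^\star(\tau)$ for the same number $Z>0$. Summing over the pieces from last to first and using \eqref{eq:cover}, these histories have mass at most
\[
Z\,(2|\cL|)^r\prod_lz(y_l).
\]
They share one splice $W$. The types $y_l$ occupy different steps, so their reference paths are independent, and
\[
\E\,\frac{\Delta_M(W)}{M^\star(W)}=\frac1{Z\prod_lz(y_l)}\sum_{p_1\in y_1,\dots,p_r\in y_r}\Delta_M(p_1\cdots p_r)\prod_l\sigma(p_l).
\]
Multiply the last two displays, and sum over type sequences and over $\bt$. Since $|\cT|\le H^{6D}$, the expectation of the left side of \eqref{eq:dict} is at most
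\[
(2|\cL|)^{6D}\,|\cT|\sum q\,\Delta_M\le20\xi\,(2H|\cL|)^{6D}\le\eta^2.
\]
This proves the claim. Fix such a dictionary.

\medskip\noindent\textbf{Step 3: safe histories.}
Call a history \emph{safe} if it is live and each of its nonempty prefixes, including itself, has $\ell\le1/10$. The empty history is safe, and prefixes of safe histories are safe. By \eqref{eq:dict} and Markov's inequality, the live but unsafe histories of length $t$ have mass at most $20\eta^2$. So all unsafe histories of length $t$ have mass at most $5\epsilon$.

For nonempty safe $\tau$, put $\lambda(\tau)=2\kappa+2\ell(\tau)\le1/2$. By \eqref{eq:dict} and Cauchy--Schwarz,
\begin{equation}\label{eq:lam}
\sum_{\tau\text{ safe},\,|\tau|=t}\mu(\tau)M^\star(\tau)\lambda(\tau)\le6\eta^2,\qquad
\sum_{\tau\text{ safe},\,|\tau|=t}\mu(\tau)M^\star(\tau)\sqrt{\lambda(\tau)}\le4\eta.
\end{equation}

Let $w_i$ and $P_i$ be the weights and components of $M$. Define vectors in $\R^N_{\ge0}$ by
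\[
\bv(\tau)=\big(w_iP_i(\tau)\big)_{i\le N},\qquad
\bv_\bt(\tau)=\frac{c^\star(\tau)}{c^\star(W_\bt(\tau))}\,\bv(W_\bt(\tau)).
\]
Note that $\|\bv(\tau)\|_1=M(\tau)$. A splice $W$ of a safe $\tau$ has $\Delta_M(W)\le\ell(\tau)M^\star(W)$. So $M(W)/M^\star(W)$ lies between $e^{-2\kappa}(1-\ell(\tau))$ and $e^{2\kappa}+\ell(\tau)$. Also $M^\star(W)/c^\star(W)=M^\star(\tau)/c^\star(\tau)$, because $x^\star(W)=x^\star(\tau)$. Hence
\begin{equation}\label{eq:norm}
e^{-\lambda(\tau)}M^\star(\tau)\le\|\bv_\bt(\tau)\|_1\le e^{\lambda(\tau)}M^\star(\tau)\qquad\text{for all $\bt\in\cT$ with $\max\bt=|\tau|$}.
\end{equation}

\medskip\noindent\textbf{Step 4: compression.}
We inductively give each safe $\tau$ a set of cuts $\bt(\tau)$ with fewer than $6D$ elements, and write $\widetilde\bv(\tau)=\bv_{\bt(\tau)}(\tau)$. The empty history has no cuts, and there $\widetilde\bv=\bv=w$.

Let $\tau=\tau'e$ be safe, and let $\bt=\bt(\tau')\cup\{|\tau|\}$. The reference path of a single edge is that edge, so
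\[
\bv_\bt(\tau)_i=\widetilde\bv(\tau')_i\,P_i(e).
\]
If $|\bt|<6D$, set $\bt(\tau)=\bt$.

Otherwise $\bt=\{t_1,\dots,t_{6D}\}$. For $J\subseteq[3D]$, let
\[
\bt_J=\bt\setminus\{t_{2j-1}:j\in J\},\qquad f_J=\bv_{\bt_J}(\tau)/M^\star(\tau).
\]
Deleting $t_{2j-1}$ replaces two adjacent reference paths $W',W''$ by a single reference path $W$ on the same steps. These three paths do not depend on the other deletions. The replacement multiplies coordinate $i$ by $\exp(\ip{y_j}{\theta_i}+\alpha_j)$, where
\[
y_j=x_\phi(W)-x_\phi(W'W''),\qquad e^{\alpha_j}=\frac{c(W)\,c^\star(W'W'')}{c(W'W'')\,c^\star(W)},
\]
and $\phi,c,\theta_i$ belong to $M$. All these weights are positive, because every splice has positive $M$-weight by \eqref{eq:norm}. Moreover, $y_j$ is an integer vector with $\|y_j\|_\infty\le2HQ$.

By \eqref{eq:norm}, Lemma~\ref{lem:merge} applies. It gives a nonempty $I$ with
\[
\|\bv_{\bt_I}(\tau)-\bv_\bt(\tau)\|_1\le G\sqrt{\lambda(\tau)}\,M^\star(\tau).
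\]
Set $\bt(\tau)=\bt_I$, which has fewer than $6D$ elements.

\medskip\noindent\textbf{Step 5: adding the errors.}
Let $d_t=\sum_{\tau\text{ safe},|\tau|=t}\mu(\tau)\|\bv(\tau)-\widetilde\bv(\tau)\|_1$, so that $d_0=0$. Before any deletion, appending $e$ multiplies coordinate $i$ of both vectors by $P_i(e)$. These factors sum to at most $e^{\kappa/H}$ over the edges allowed by $\mu$. Step 4 and \eqref{eq:lam} therefore give
\[
d_t\le e^{\kappa/H}d_{t-1}+4G\eta,\qquad\text{and so}\qquad d_t\le8HG\eta=8\epsilon.
\]
By \eqref{eq:norm}, $\big|\|\widetilde\bv(\tau)\|_1-M^\star(\tau)\big|\le2\lambda(\tau)M^\star(\tau)$. Hence
\[
\sum_{\tau\text{ safe},\,|\tau|=t}\mu(\tau)|M(\tau)-M^\star(\tau)|\le8\epsilon+12\eta^2\le9\epsilon.
\]
The sum of $\mu M^\star$ over all histories of length $t$ is at least $e^{-\kappa}$, and the sum of $\mu M$ is at most $e^\kappa$. So the sum of $\mu M$ over unsafe histories is at most $e^\kappa-(e^{-\kappa}-5\epsilon-9\epsilon)\le15\epsilon$. The total error is at most $9\epsilon+5\epsilon+15\epsilon\le30\epsilon$.
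\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:conf}. In particular, $\cC$ is never empty.

\paragraph{The library is enlarged at most $U$ times.} Suppose there have been at most $U$ enlargements so far, so that $|\cL|\le1+NU$. Suppose the algorithm now adds the continuations of $\mu$. By Lemma~\ref{lem:transfer}, any two models in $\cC$ agree to within $60\epsilon H$ on a covered policy. Thus $\mu$ is not covered, and the enlargement more than doubles $\max\{R_\cL(y),\beta\}$ for some type $y$.

This quantity lies in $[\beta,2]$, never decreases, and depends on the block only through $\cL$. The number of enlargements, including the present one, is therefore at most $Y\log_2(2/\beta)\le U$. The claim follows by induction.

\paragraph{The other blocks give accurate feedback.} In a block without an enlargement, both $\widehat M$ and $M^\circ$ lie in $\cC$. By \eqref{eq:net} and \eqref{eq:mult}, every $\mu\in\Phi$ satisfies
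\[
|V^\mu(\widehat M)-V^\mu(\overline M)|\le(60\epsilon+\xi+2\kappa)H\le61\epsilon H.
\]
Exponential weights with learning rate $\alpha$ and gains in $[0,1]$ has regret at most $\log|\Phi|/\alpha+\alpha T/8$ on any sequence of at most $T$ rounds \cite[Theorem 2.2]{CBL}. Our gains lie in $[0,2H]$, so the regret on the estimated gains is at most $H\sqrt{2T\Lambda}$.

\paragraph{The class $\Phi$ suffices.} Define $\overline M_{\rm all}$ and $M^\star_{\rm all}$ as before, but averaging over all $Tm$ episodes. By \eqref{eq:model}, the largest possible contribution of the proper extensions of $\tau$ to $V^\mu(M^\star_{\rm all})$ is $\mu(\tau)c^\star(\tau)$ times a function of the step, the state and $x^\star(\tau)$. Backward induction therefore gives a maximizer over all general policies that lies in $\Phi$. By \eqref{eq:mult}, it is within $2\kappa H$ of optimal for $\overline M_{\rm all}$.

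\paragraph{The regret.} Given the past and $\nu^k$, the expectation of $V^{\mu^k\times\nu^k}$ is at least $\E_{\mu\sim\mathbf p}V^{\mu\times\nu^k}-\epsilon H$. By Azuma's inequality, with probability at least $1-\delta/2$, the total shortfall from these conditional expectations is at most $H\sqrt{2K\log(2/\delta)}$. Collecting terms, with probability at least $1-\delta$,
\[
\Reg(K)\le(U+1)mH+(2\kappa+122\epsilon+\epsilon)HK+mH\sqrt{2T\Lambda}+H\sqrt{2K\log(2/\delta)}.
\]
The first term accounts for the enlargement blocks and the leftover episodes. By \eqref{eq:T}, the right side is at most $130\epsilon HK$.

When $\zeta=0$, choose $\epsilon$ to make the condition on $K$ an equality. If this gives $\epsilon\ge1$, the stated bound follows from $\Reg(K)\le HK$. \qed

\subsection{Proofs of Corollary~\ref{cor:bucket}, Theorem~\ref{thm:rank} and Corollary~\ref{cor:soft}}

\paragraph{Smoothing.} Let $\gamma=\delta/(KH)$. Consider an opponent who selects $\nu$ by the original rule, extended arbitrarily to impossible histories, but plays $\nu^\gamma$. The two runs can be coupled to coincide with probability at least $1-\delta$. Each value changes by at most $\gamma H^2$, so on this event the regrets differ by at most $2\gamma H^2K\le2H$. It therefore suffices to apply Theorem~\ref{thm:main} to $\Psi^\gamma=\{\nu^\gamma:\nu\in\Psi\}$.

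\begin{proof}[Proof of Corollary~\ref{cor:bucket}]
Index the $gB$ coordinates by pairs of a bucket and an action. Let $\phi_h(s,b)$ be the unit vector at $(\chi(h,s),b)$, let $c=1$, and let $\theta_\nu$ list the smoothed log-probabilities. Then $\Psi^\gamma$ is $(gB,1,0)$-log-linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Each function $\nu\mapsto\log\nu_h^\gamma(b|s)$ is bounded in absolute value by $\log(B/\gamma)\le\iota$. Each is within $\zeta$ of a common space of bounded functions on $\Psi$, of dimension at most $D$.

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Take such a basis $(v_i)$ for the supremum norm. The approximating functions then have coordinates of size at most $\iota+1$. Rounding the coordinates to multiples of $2\zeta/D$ changes each function by at most $\zeta$.

With $\theta_\nu=(2\zeta/D)(v_i(\nu))_i$, the class $\Psi^\gamma$ is thus $(D,Q,2\zeta)$-log-linear for $Q=\lceil D\iota/\zeta\rceil$. Since
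\[
2\zeta\sqrt Q\le3\sqrt{D\iota\zeta}=\frac{3\epsilon^2}{\sqrt C\,D^3H^4},
\]
the accuracy condition of Theorem~\ref{thm:main} holds for large $C$. Since $Q\le C(2DH\iota/\epsilon)^{O(1)}$, so does its condition on $K$.

For exact log-rank, take $\epsilon=2DH\iota(SAB)^{1/D}K^{-1/(CD^2)}$. The bound is trivial if this is at least $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
For every $\gamma$, the function $\log\nu^\gamma_h(b|s)$ is a difference of two functions of the form
\[
f(\theta)=\log\sum_{b'}\alpha_{b'}e^{\ip{\psi_h(s,b')}{\theta}},\qquad\alpha_{b'}\ge0\text{ not all zero}.
\]
Partition $[-\rho,\rho]^d$ into $\lceil4\rho\rceil^d$ cubes of side at most $1/2$. On a cube with center $\theta_0$,
\[
f(\theta_0+z(\theta-\theta_0))-f(\theta_0)=\log\E\,e^{z\ip{\psi}{\theta-\theta_0}}
\]
for a distribution on $\psi$ that does not depend on $\theta$.

For complex $|z|\le2$, the expectation is within $e^{1/2}-1<2/3$ of $1$. Its logarithm is therefore analytic and bounded by $2$. By Cauchy's estimate, truncating its Taylor series after degree $j$ has error at most $2^{1-j}$ at $z=1$. The truncation is a polynomial in $\theta$ of degree at most $j$. Using such piecewise polynomials, the $\zeta$-log-rank is at most
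\[
\big(\lceil4\rho\rceil(\lceil\log_2(4/\zeta)\rceil+1)\big)^d.
\]

The rank hypothesis of Theorem~\ref{thm:rank} thus holds for some $D=O_d\big((\rho\log(2\rho H\iota/\epsilon))^d\big)$. Put $u=\log(2\rho SABH/(\epsilon\delta))$. The remaining hypothesis holds once $\log K$ exceeds $O_d\big(\rho^{2d}(u+\log\log K)^{2d+1}\big)$. This follows from $\log K\ge C_d(\rho u)^{2d+1}$ for large $C_d$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The states are a hub, a sink, and one state for each $a\in[A]$. There are $n$ stages of two steps each. In a stage, the learner picks $a$ at the hub and moves to state $a$. There the opponent plays \emph{stop}, which leads to the absorbing sink, or \emph{go}, which leads back to the hub. At the final step, the learner earns $1$ if the state is the hub and the opponent plays go. All other rewards are zero.

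Draw a secret $a^\star\in[A]^n$ uniformly. In each episode, the opponent draws $i$ uniformly from $\{0,\dots,n\}$ and uses the following deterministic Markov policy:
\begin{itemize}
\item in stage $j$ at state $a^\star_j$, stop exactly when $i=j$;
\item in stage $j$ at a state $a\ne a^\star_j$, stop exactly when $i<j$;
\item at the hub in the final step, stop exactly when $i\neq0$;
\item everywhere else, go.
\end{itemize}

Fix the learner's action sequence. By induction, the indices that reach stage $j$ are $j,\dots,n$ and exactly one smaller index. That index is $0$ if and only if all earlier actions were correct. Each stage removes exactly one index. Thus all sequences other than $a^\star$ give reward zero and the same law of opponent responses, and this law does not depend on $a^\star$. The sequence $a^\star$ has mean reward $1/(n+1)$.

Until the opponent stops, the history is determined by the learner's own actions. So the learner may be assumed to draw its action sequence before the episode. Until it first draws $a^\star$, its run can be coupled with one that is independent of $a^\star$. It therefore draws $a^\star$ within $K$ episodes with probability at most $K/A^n\le1/2$. For some secret, the expected regret is at least $K/(2(n+1))$.

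For (a), the class has $n+1$ policies, and hence log-rank at most $n+1$. The four rules define $2n+2$ buckets.

For (b), let $\gamma=1/(16(n+1)A^nH)$. Every nonempty set of stopping indices is an interval $[l,u]$. The quadratic
\[
(i-l+\tfrac12)(u+\tfrac12-i)
\]
is at least $1/4$ on this interval and at most $-1/4$ at all other integers. Let
\[
\theta_i=4(2n+1)\log(1/\gamma)\,(i,i^2),\qquad\psi(\text{stop})=\frac{(l+u,-1)}{2n+1},\qquad\psi(\text{go})=0.
\]
Choose the weights $c$ so that the log-odds of stopping equal $4\log(1/\gamma)$ times the quadratic. Where no index stops, set $c(\text{stop})=0$.

This is a $(2,O(n^4\log A))$-softmax class. It departs from the deterministic policies with probability at most $\gamma$ per step. Total rewards are at most $1$, so coupling the two runs changes the expected regret by at most $4\gamma HK^2\le K/(4(n+1))$.
\end{proof}

\end{document}
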